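# Learning a Shortest Acyclic Route from Total Travel Times Takes Superpolynomial Time in Directed Networks, under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arc-based traffic assignment models have been redesigned so that travelers never follow cyclic routes. We show that this restriction can make learning computationally intractable. Consider a traveler who knows a directed network with $m$ arcs, but not its fixed nonnegative latencies, and who is told the exact total latency of each route she tries. If she may visit nodes twice, she can find a shortest route in polynomial time. If she may try only acyclic routes, we prove that she needs time $m^{\Omega(\log m)}$ in the worst case, assuming the randomized Exponential Time Hypothesis (ETH). This holds for networks of maximum degree three with $m$-bit latencies, and it rules out every multiplicative approximation. A bound of $m^{\Omega(\log\log m)}$ holds for latencies with $O(\log^3 m)$ bits. Under the same hypothesis, no polynomial-time day-to-day rule based on total travel times is guaranteed to approach equilibrium, as measured by the relative gap. The construction uses one-way arcs and a superpolynomial range of latencies. It does not exclude efficient learning up to an inverse-polynomial additive error.

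## I. INTRODUCTION

Arc-based traffic assignment models avoid route enumeration, but in their classical form they send travelers around cycles [1], [2]. Chiu, Maheshwari, Su and Sastry [3] remove the cycles by routing on a *condensed DAG* (CoDAG), whose paths are the acyclic routes of the network. They also give a learning rule that converges to a neighborhood of the resulting equilibrium when the update rates of the nodes are well separated. That rule uses information about every arc, and they propose studying travelers who receive feedback only from their own routes. The most basic feedback of this kind is the duration of the trip. Can travelers who drive only acyclic routes, and see only their total travel times, learn efficiently?

Efficient learning from total travel times is well understood when acyclicity is not a constraint. There are polynomial-time algorithms for networks without cycles [4]–[7], including congestion games on such networks [8], and for general networks when trips may revisit nodes [7]. Closest to our setting, Cohen-Addad et al. [9] find a shortest path using $O(n^3)$ comparisons between origin-destination *walks*, where $n$ is the number of nodes. Cycle-free measurements have been studied in network tomography, for undirected networks [10].

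In directed networks, Fortune, Hopcroft and Wyllie [11] showed that the two disjoint paths problem is NP-complete. Hence it is hard to find an acyclic route through a given arc, and a traveler cannot hope to explore every usable arc. This does not make learning hard, because she only needs a shortest route, and nonnegative latencies tend to give that route away. For instance, if two acyclic routes to a node have a common continuation, two trips reveal which is shorter. A lower bound must hide the optimum from every such experiment. To the best of our knowledge, no superpolynomial lower bound was known.

In this work, we hide it completely. From a 3-CNF formula, we construct a network in which every acyclic route either encodes a satisfying assignment or has a positive latency that can be computed without knowing one. Yet each satisfying assignment determines nonnegative arc latencies that produce exactly these totals and leave one route with latency zero.

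The basic component is a *lock*, which a route crosses once inward and once outward, committing to a bit as it does so. This use of two opposing traversals comes from the switches of [11]. A wrong bit must cost more than the right one, and the main difficulty is to refund the difference exactly on every route that the learner can find. We share these refunds among a tree of subnetworks, each responsible for one block of bits. A formula with $M$ clauses then yields a network of size $2^{O(\sqrt M)}$. Reductions of roughly this size are a standard way to obtain quasi-polynomial lower bounds [12].

Our contributions are:

1. An unconditional reduction that hides a satisfying assignment in a shortest route (Theorem 2).
2. Under ETH, superpolynomial lower bounds for learning from the total latencies of acyclic routes in directed networks (Theorem 1). In particular, the walks in [9] cannot be replaced by simple paths in directed graphs while keeping polynomial time.
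3. The corresponding lower bound for day-to-day dynamics with strictly increasing affine latencies (Theorem 3).

Section II presents the model and the main results. Section III introduces the gadgets, and Section IV assembles them. Section V treats equilibrium learning, and Section VI concludes. The three lemmas are proved in full in the Appendix.

*Notation:* Logarithms are to base 2. A *path* repeats no node. We write $\bar a=1-a$ for a bit $a$, and $\mathbf 1\{\cdot\}$ for an indicator.

## II. LEARNING FROM TOTAL TRAVEL TIMES

### A. Setup

A traffic network is a directed graph $G=(I,A)$ with $m=|A|$ arcs, an origin $o$ and a destination $d$. A *route* is a path from $o$ to $d$. Each arc $e$ has a latency $\ell_e\ge 0$, and $\ell(r)=\sum_{e\in r}\ell_e$.

**Definition 1 (Learner).** A *learner* is a possibly randomized algorithm that is given $(G,o,d)$ but not $\ell$. It repeatedly names a route $r$ and is told $\ell(r)$ exactly. Its running time counts all of its computation, and its final answer counts as a named route.

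The following simple facts, which we do not claim as new, show that each restriction matters.

**Proposition 1.** *A shortest route can be found:*

1. *from at most $m$ routes, if computation is unlimited;*
2. *in polynomial time, if each trip reveals the latency-to-go at every node it visits;*
3. *in polynomial time, if trips may visit each node twice.*

*Proof.* 1) Name routes whose incidence vectors span those of all routes.

2) Each trip reveals the latencies of its arcs. Repeatedly take a shortest route with unseen arcs priced at zero. That route either contains an unseen arc or is optimal.

3) Discard the nodes that lie on no $o$–$d$ walk. For each node $i$, fix paths $P_i$ from $o$ to $i$ and $P_i'$ from $i$ to $d$. For $e=(i,j)$, the totals of the walks $P_i\,e\,P_j'$ and $P_jP_j'$ differ by $\ell_e+\ell(P_i)-\ell(P_j)$. These modified latencies preserve all cycle totals and shift all route totals equally, so the Bellman–Ford algorithm applies. ∎

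### B. Main Results

We use ETH in the following form: there is $\delta>0$ such that no randomized algorithm decides the satisfiability of 3-CNF formulas with $M$ clauses in time $O(2^{\delta M})$. By the sparsification lemma [13], this is equivalent to the usual form in terms of variables. For deterministic learners, deterministic ETH suffices.

**Theorem 1.** *Assume ETH. There is $\gamma>0$ with the following property. Consider directed networks of maximum degree three, with nonnegative integer latencies, in which some route has latency zero. No learner names a route of latency zero with probability at least $1/2$:*

1. *within time $m^{\gamma\log m}$ on all such instances with latencies at most $2^m$; or*
2. *within time $m^{\gamma\log\log m}$ on all such instances with latencies at most $2^{\log^3 m}$.*

*Both statements remain true if the learner need only succeed for sufficiently large $m$.*

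**Remark 1.** Since the optimum is zero, the theorem excludes every multiplicative approximation. It also applies to learners that only compare routes, since totals determine comparisons. After scaling the latencies into $[0,1]$, it excludes additive error $\epsilon$ in time polynomial in $m$ and $\log(1/\epsilon)$.

Theorem 1 follows from an unconditional reduction. Given a set of marked arcs, call a route *marked* if it uses one of them.

**Theorem 2.** *Let $k\ge2$ and $b\ge1$, and let $\Phi$ be a 3-CNF formula with $M\ge 1$ clauses over $kb$ variables. One can construct, in time polynomial in $m$, a network of maximum degree three with*
$$2^b\le m=O(16^k4^bM)$$
*arcs, some of them marked, such that:*

1. *From any marked route, a satisfying assignment of $\Phi$ can be computed in time polynomial in $m$.*
2. *Every unmarked route $r$ has a positive integer price $\pi(r)$, computable from the construction and $r$ in time polynomial in $m$.*
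3. *For every satisfying assignment $\sigma$, there are nonnegative integer latencies $\ell^\sigma$ such that $\ell^\sigma(r)=\pi(r)$ for all unmarked routes, and some route has latency zero. All arc latencies are at most $2^B$, where $B=48\cdot4^kMkb\le m$.*

*Proof of Theorem 1.* A formula with $M$ clauses involves at most $3M$ variables. Choose $k$ and $b$ with $kb\ge3M$, add unused variables, and build the network of Theorem 2. Run the learner up to its time bound, answering each unmarked route $r$ with $\pi(r)$. If it names a marked route, stop and declare $\Phi$ satisfiable. By part 1 of Theorem 2, this declaration is always correct.

Suppose that $\sigma$ satisfies $\Phi$. Until the first marked route is named, the simulation is identical to a true run under $\ell^\sigma$. Every route of latency zero is marked, because prices are positive. So the simulation accepts with probability at least $1/2$, which repetition amplifies.

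For part 1, take $k=b=\lceil\sqrt{3M}\rceil$. Then $\log m=O(\sqrt M)$, and the simulation takes time $2^{O(\gamma M)+o(M)}$.

For part 2, take $k=\lfloor\frac14\log M\rfloor$ and $b=\lceil3M/k\rceil$. Then $\log m=\Theta(M/\log M)$ and $B=O(M^{5/2})$, so $B\le\log^3m$ for large $M$. Since $\log m\cdot\log\log m=O(M)$, the time is again $2^{O(\gamma M)+o(M)}$.

In both cases, a sufficiently small $\gamma$ contradicts ETH. ∎

## III. LOCKS AND REGISTERS

Throughout this section, $Q\ge4$ is a fixed integer. Each gadget is attached to a *host* graph $H$ with two distinct *inner terminals* $u,v$, and it supplies two new *outer terminals* $s,t$. No arc enters $s$ or leaves $t$. The arcs introduced by a gadget are called *new*.

### A. Locks

Let $E_0,E_1$ be disjoint sets of *controlled* arcs of $H$, with $|E_0|+|E_1|\le Q$. A lock forces a path that enters the host to choose a bit $a$ and to avoid $E_{\bar a}$.

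**Definition 2 (Lock).** Add nodes $s,t$. For each *stage* $i=1,\dots,Q$, add nodes $f_i,g_i$, and nodes $x_{i,a},y_{i,a},p_{i,a},q_{i,a}$ for $a\in\{0,1\}$. For both values of $a$, add the arcs of the paths
$$R_a:\quad s,\ \ (x_{i,a},\,p_{i,a},\,f_i,\,y_{i,a})_{i=1,\dots,Q},\ \ u,$$
$$T_a:\quad v,\ \ (g_i,\,q_{i,a},\,y_{i,\bar a},\,x_{i,\bar a})_{i=Q,\dots,1},\ \ t.$$
Assign the controlled arcs to distinct stages. If $e\in E_a$ is assigned to stage $i$, replace it by its *wire*
$$\operatorname{tail}(e)\to p_{i,\bar a}\to q_{i,\bar a}\to\operatorname{head}(e).$$

Let $P$ be a $u$–$v$ path in $H-E_{\bar a}$. The *pass* $(a,P)$ consists of $R_a$, then $P$ with its controlled arcs replaced by their wires, then $T_a$. It is an $s$–$t$ path. Write $n(P)$ for the number of controlled arcs on $P$. A *turn* is an $s$–$t$ path that uses no node of the host.

**Lemma 1.** *Every $s$–$t$ path is a turn or a pass. Given an integer scale $D\ge1$, one can assign a positive integer price to each turn so that the following holds. For every secret bit $\sigma$ and every integer refund $\Delta\in[0,D]$, there are integer latencies in $[0,4^QD]$ on the new arcs such that:*

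1. *each turn has latency equal to its price minus $\Delta$;*
2. *the new arcs of the pass $(a,P)$ have total latency $(1+n(P))\,4^QD\,\mathbf 1\{a\ne\sigma\}$.*

*Proof (Sketch).* We trace the path from both ends. The two inward tracks merge at $f_i$, and the two outward tracks merge at $g_i$. These merges alternate, so one of the two directions always retains the bit. They also cut the wires off from one another. Each stage admits at most three turns for each bit, and geometrically growing prices let us equalize their latencies across the two secrets. See Appendix A. ∎

### B. Registers

A register stores a word $a\in\{0,1\}^b$. A *switch* of the host is a node with $2^b$ designated outgoing arcs, one for each word. Suppose that $H$ has at most $Q/2-2$ switches. Let $H_a$ be the graph in which each switch keeps only the designated arc for $a$. For a path $P$, let $n(P)$ be its number of designated arcs. For a scale $D$ and a secret word $\sigma$, define the *penalty*
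$$\rho^{\sigma}_D(a)=4^QD\sum_{j=1}^b16^{Q(j-1)}\,\mathbf 1\{a_j\ne\sigma_j\}.\tag{1}$$

**Lemma 2.** *There is a gadget with $O(2^bQ)$ arcs, containing $2^b-1$ locks, that replaces the designated arcs of $H$. It depends only on $u$, $v$ and the designated arcs. Every arc from a host node to a new node has as its tail either $v$ or a switch. Moreover:*

1. *Every $s$–$t$ path is either a turn, which uses no host node, or a pass. The passes correspond to the pairs $(a,P)$ with $P$ a $u$–$v$ path in $H_a$, and a pass uses the same undesignated host arcs as $P$.*
2. *Given an integer scale $D\ge1$, the turns have positive integer prices with the following property. For every $\sigma\in\{0,1\}^b$ and integer $\Delta\in[0,D]$, there are integer latencies in $[0,16^{Qb}D]$ on the new arcs such that each turn has latency equal to its price minus $\Delta$, and the new arcs of the pass $(a,P)$ have total latency $(3+n(P))\rho^\sigma_D(a)$.*

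*The price of a turn, and the pair corresponding to a pass, are computable in polynomial time.*

*Proof (Sketch).* A lock stores the first bit and controls all entrances to two smaller registers, one for each value of that bit. The register behind the wrong bit refunds the extra latency of the lock. See Appendix B. ∎

## IV. NETWORK CONSTRUCTION

Split the variables of $\Phi$ into $k$ blocks of $b$ variables, and let $\Sigma=\{0,1\}^b$. Set
$$Q=12\cdot4^kM,\qquad D_j=16^{Qb(j-1)}\quad(1\le j\le k+1).$$

We would like to nest $k$ registers, one per block, and to check $\Phi$ inside the innermost one. A turn in an inner register must then refund the penalties paid further out. Its refund can depend on an earlier word if we use a separate copy of the register for each value of that word. Doing this for all earlier words would require exponentially many copies in $kb$. Instead, we place several subnetworks in series and let each refund the penalty of just one word.

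### A. The Refund Tree

We define a rooted tree with levels $1,\dots,k$. Each vertex $\tau$ has a *stack* $(\tau_1,\dots,\tau_n)$ of some of its ancestors, with $\tau_n=\tau$.

- The stack of the root contains only the root.
- A vertex at a level less than $k$, with stack $(\tau_1,\dots,\tau_n)$, has $n$ children $\zeta_1,\dots,\zeta_n$. The stack of $\zeta_i$ is $(\tau_1,\dots,\tau_i,\zeta_i)$.

By induction, the stack of $\tau_i$ is $(\tau_1,\dots,\tau_i)$. The *anchor* of a non-root vertex $\tau$ is $\tau^-=\tau_{n-1}$. It is the vertex whose penalty $\tau$ will refund.

The tree has at most $4^k$ vertices. Indeed, a vertex at level $j$ is determined by the stack sizes $n_1=1,n_2,\dots,n_j$ on the way to it. The $j-1$ integers $n_i+1-n_{i+1}$ are nonnegative and sum to at most $j-1$. So level $j$ has at most $\binom{2j-2}{j-1}\le4^{j-1}$ vertices.

Define multipliers by $\mu_{\rm root}=0$ and, for the children of $\tau$,
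$$\mu_{\zeta_n}=4,\qquad \mu_{\zeta_i}=n-i+2+\mu_\tau\mathbf 1\{i=n-1\}\quad(i<n).\tag{2}$$
The largest multiplier grows by at most $k+2$ per level, so $\mu_\tau\le2k^2$ throughout.

### B. Readers and Modules

**Definition 3 (Reader).** A *reader* of a vertex with stack $(\tau_1,\dots,\tau_n)$ has a start node $(0,*)$ and nodes $(i,a)$ for $1\le i\le n$ and $a\in\Sigma$. From each node $(i-1,h)$ to each node $(i,a)$ there is an arc *labelled* $(\tau_i,h,a)$. The node $(n,a)$ is *output* $a$. The *empty reader* is a single node, which is both its start and its only output $*$.

Each reader used below is a fresh copy. Placing graphs *in series* means joining the sink of each to the source of the next by an arc. We define a graph $\mathcal M(\tau)$, with a source and a sink, from the leaves upward.

**Definition 4 (Module).**

**(S1) Body.** If $\tau$ is not a leaf, its body consists of the modules of its children in series. If $\tau$ is a leaf, its body has one piece per clause, in series. For each literal of the clause, the piece contains a reader of the level-$j$ ancestor of $\tau$ (possibly $\tau$ itself), where $j$ is the block of that literal. The source of the piece has an arc to the start of each of these readers. Each output whose word makes the corresponding literal true has an arc to the sink of the piece.

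**(S2) Entry and exit.** Add an *entry reader* and an *exit reader* of $\tau^-$; both are empty if $\tau$ is the root. The start of the entry reader is the source of $\mathcal M(\tau)$. Join the sink of the body to the start of the exit reader. Add a node $u$ and an arc from $u$ to the source of the body. This arc is *marked* if $\tau$ is a leaf.

**(S3) Registers.** Add a sink node. For each output $h$ of the entry reader, attach a register $(\tau,h)$ as in Lemma 2. Its inner terminals are $u$ and output $h$ of the exit reader. Its designated arcs for the word $a$ are the arcs labelled $(\tau,h,a)$. Add arcs from output $h$ of the entry reader to its terminal $s$, and from its terminal $t$ to the sink.

Step (S3) replaces all arcs whose label begins with $\tau$. The labels that remain in $\mathcal M(\tau)$ therefore belong to proper ancestors of $\tau$, and $\mathcal M({\rm root})$ has none.

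### C. Latencies

Fix $\sigma=(\sigma^1,\dots,\sigma^k)\in\Sigma^k$. For a vertex $\tau$ at level $j$, write $\rho_\tau=\rho^{\sigma^j}_{D_j}$. Give the register $(\tau,h)$ the latencies of Lemma 2, with scale $D_j$, secret $\sigma^j$ and refund
$$\Delta_{\tau,h}=\mu_\tau\,\rho_{\tau^-}(h).$$
The refund is zero at the root. It is admissible elsewhere: the anchor lies at a level less than $j$, so (1) gives $\rho_{\tau^-}\le2\cdot4^{-Q}D_j$, and hence $\Delta_{\tau,h}\le4k^24^{-Q}D_j\le D_j$.

Until it is replaced, an arc labelled $(\zeta,h,a)$ carries the provisional latency $\rho_\zeta(a)$. This equals what Lemma 2 charges for that arc in a pass with word $a$. All other arcs have latency zero.

Let $\alpha$ assign a word to each proper ancestor of $\tau$. The graph $\mathcal M(\tau)[\alpha]$ keeps an arc labelled $(\zeta,h,a)$ only if $a=\alpha(\zeta)$ and $h=\alpha(\zeta^-)$. Here $\alpha(\zeta^-)$ means $*$ when $\zeta$ is the root.

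**Lemma 3.** *Let $\tau$ have stack $(\tau_1,\dots,\tau_n)$. Put $\rho_0=0$ and $\rho_i=\rho_{\tau_i}(\alpha(\tau_i))$ for $1\le i<n$. Let $W$ be a source-sink path in $\mathcal M(\tau)[\alpha]$.*

1. *If $W$ uses a marked arc, a satisfying assignment can be computed from $\alpha$ and $W$ in polynomial time.*
2. *Otherwise there is a positive integer $\pi(W)$, computable in polynomial time without knowledge of $\sigma$, such that*
$$\ell^\sigma(W)=\pi(W)+\sum_{i<n}\rho_i-\mu_\tau\rho_{n-1}.\tag{3}$$

*Moreover, if $\sigma$ satisfies $\Phi$ and $\alpha$ gives each ancestor the block of $\sigma$ for its level, then $\mathcal M(\tau)[\alpha]$ has a source-sink path of latency zero.*

*Proof (Sketch).* Only the register $(\tau,\alpha(\tau^-))$ can be entered. A turn in it pays the required refund directly. A pass traverses every child module, and (2) makes the children's refunds add up to the required amount. See Appendix C. ∎

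*Proof of Theorem 2.* Take the network $\mathcal M({\rm root})$, with its source as $o$ and its sink as $d$. There are at most $4^k(2+3M)\le Q/2-2$ readers. Each contributes at most one switch to any given register, so Lemma 2 applies. At the root, (3) reads $\ell^\sigma(W)=\pi(W)$. Lemma 3 therefore gives all three assertions, apart from the numerical bounds.

There are at most $4^k2^b$ registers, each with $O(2^bQ)$ arcs, and they dominate the size. Thus $m=O(16^k4^bM)$. There are at least $\max\{kb,2^b-1\}$ locks, each with more than $4Q$ arcs. Thus $m\ge2^b$ and $m\ge4Qkb=B$. All latencies are at most $D_{k+1}=2^B$.

Finally, replace each node by a binary in-tree and a binary out-tree whose roots are joined by one arc, and give the added arcs latency zero. This yields maximum degree three and multiplies the size by at most a constant. Routes before and after the replacement correspond bijectively and have the same latencies. ∎

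## V. LEARNING DYNAMICS

We now turn to the congestion model of [3], with unit demand and strictly increasing latency functions $\lambda_e(w_e)$.

On each day, a *day-to-day rule* lists routes together with rational shares of the demand, which induce arc flows $w$. It is then told the total latency $\lambda(r)=\sum_{e\in r}\lambda_e(w_e)$ of each listed route, including routes with share zero. The rule may be randomized and centrally coordinated. A day's *relative gap* is the average latency of the travelers divided by $\min_r\lambda(r)$, minus one. It vanishes exactly at a Wardrop equilibrium.

Let $\bar w^\beta$ be the flow that the CoDAG equilibrium with logit parameter $\beta$ induces on the original arcs.

**Theorem 3.** *Assume ETH and fix $\beta>0$. There is $\gamma>0$ with the following property. Consider directed networks with latencies $\lambda_e(w)=c_e+w$, where the $c_e$ are unknown positive integers with $O(m)$ bits. No day-to-day rule with total running time $m^{\gamma\log m}$ reaches, with probability at least $1/2$ on all sufficiently large such instances, a day on which either*

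- *the relative gap is less than $2^m$, or*
- *$\|w-\bar w^\beta\|_1<1/2$.*

*Proof.* Use the network from part 1 of Theorem 1. For a satisfying assignment $\sigma$, put $c_e=K\ell^\sigma_e+1$, with $K=m2^{m+2}$. An unmarked route has latency
$$K\pi(r)+\sum_{e\in r}(1+w_e)\ge K,$$
which can be computed without $\sigma$. So the rule can be simulated until it lists a marked route. As in Theorem 1, it suffices to show that neither goal can be met with unmarked routes alone.

At every flow, some route has latency at most $2m$. A day on which only unmarked routes are used therefore has relative gap at least $K/(2m)-1\ge2^m$.

At the CoDAG equilibrium, a copy of the arc $e$ from $i$ to $j$ is selected with probability $\exp(-\beta(\lambda_e+\varphi_j-\varphi_i))$, where $\varphi$ is the latency-to-go at the nodes [3]. These factors telescope, so each route receives a share proportional to $e^{-\beta\lambda(r)}$. There are at most $2^m$ routes. The unmarked ones thus receive at most $2^me^{-\beta(K-2m)}\le1/2$ in total, for large $m$. Hence $\bar w^\beta$ puts total flow at least $1/2$ on the marked arcs, whereas unmarked routes put none there. ∎

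## VI. CONCLUSION AND FUTURE WORK

Under ETH, a traveler who keeps to acyclic routes and observes only total travel times cannot, in polynomial time, find an approximately shortest route in every directed network. The obstacle is purely computational, since $m$ well-chosen trips always contain enough information. It disappears if trips may revisit nodes, or if travelers observe the latency-to-go along their own routes, which is the feedback proposed in [3].

Our reduction needs one-way arcs and a superpolynomial range of latencies. It does not decide whether additive error $\epsilon$ can be reached in time polynomial in $m$ and $1/\epsilon$ for latencies in $[0,1]$, and so it does not rule out efficient no-regret learning. That question is the natural next step.

## APPENDIX

### A. Proof of Lemma 1

Write $g_0=t$, $y_{0,a}=s$ and $x_{Q+1,a}=u$. The table lists the neighbors of each node of the lock. Bracketed entries are present only if the wire of stage $i$ runs through $p_{i,a}$ and $q_{i,a}$. Each stage has at most one wire.

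| Node | In-neighbors | Out-neighbors |
|---|---|---|
| $x_{i,a}$ | $y_{i-1,a},\ y_{i,a}$ | $p_{i,a},\ g_{i-1}$ |
| $p_{i,a}$ | $x_{i,a}$, [tail of the controlled arc] | $f_i$, [$q_{i,a}$] |
| $f_i$ | $p_{i,0},\ p_{i,1}$ | $y_{i,0},\ y_{i,1}$ |
| $y_{i,a}$ | $f_i,\ q_{i,\bar a}$ | $x_{i+1,a},\ x_{i,a}$ |
| $q_{i,a}$ | $g_i$, [$p_{i,a}$] | $y_{i,\bar a}$, [head of the controlled arc] |
| $g_i$ | $x_{i+1,0},\ x_{i+1,1}$ (only $v$ if $i=Q$) | $q_{i,0},\ q_{i,1}$ (none if $i=0$) |

*1) Classification of paths.* Let $W$ be an $s$–$t$ path, and let $x_{1,a}$ be its second node. Consider the statement

$(*_i)$: $W$ begins with $R_a$ up to $x_{i,a}$, and ends with $T_a$ from $g_{i-1}$ onward.

It holds for $i=1$. Assume $(*_i)$ with $i\le Q$. If $x_{i,a}$ is followed by $g_{i-1}$, then $W$ is a turn, of *type 1* at stage $i$.

Otherwise $x_{i,a}$ is followed by $p_{i,a}$, and $g_{i-1}$ is preceded by $x_{i,\bar a}$. The predecessor of $x_{i,\bar a}$ is not $y_{i-1,\bar a}$, because $(*_i)$ already gives that node a different successor. So it is $y_{i,\bar a}$, which is preceded by $f_i$ or by $q_{i,a}$.

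*Case 1: $y_{i,\bar a}$ is preceded by $f_i$.* If $f_i$ is preceded by $p_{i,a}$, then $W$ is a turn, of *type 2*. Otherwise $f_i$ is preceded by $p_{i,\bar a}$, and $p_{i,a}$ is followed by $q_{i,a}$. The only wire of stage $i$ then runs through $p_{i,a}$, so $p_{i,\bar a}$ must be preceded by $x_{i,\bar a}$. But $x_{i,\bar a}$ is followed by $g_{i-1}$, a contradiction.

*Case 2: $y_{i,\bar a}$ is preceded by $q_{i,a}$.* If $q_{i,a}$ is preceded by $p_{i,a}$, then $W$ is a turn, of *type 3*. Otherwise $q_{i,a}$ is preceded by $g_i$, and $p_{i,a}$ is followed by $f_i$. The successor of $f_i$ is $y_{i,a}$, since $y_{i,\bar a}$ has another predecessor. The successor of $y_{i,a}$ is $x_{i+1,a}$, since $x_{i,a}$ has been visited. This proves $(*_{i+1})$.

So either $W$ is one of these turns, or $(*_{Q+1})$ holds. In the latter case $W$ begins with $R_a$ and, since $v$ is the only in-neighbor of $g_Q$, ends with $T_a$. These two paths cover all lock nodes except the nodes $p_{i,\bar a}$ and $q_{i,\bar a}$. By the table, the rest of $W$ can use those nodes only by traversing the entire wire of an arc in $E_a$. Hence $W$ is a pass.

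*2) Latencies.* Put $\kappa_j=2^{j-1}D$ and $\omega=\kappa_{2Q+1}=4^QD$. The price of a turn at stage $i$ is $\kappa_{2i-1}$ for type 1, and $\kappa_{2i}$ for types 2 and 3. Let $z=\bar\sigma$. Assign the following latencies, and give all other new arcs latency zero.

| Arc | Latency |
|---|---|
| $s\to x_{1,z}$ | $\kappa_1-\Delta$ |
| $x_{i,\sigma}\to g_{i-1}$ | $\kappa_{2i-1}-\Delta$ |
| $x_{i,z}\to p_{i,z}$ | $\Delta$ |
| $f_i\to y_{i,z}$ | $\kappa_{2i}-\Delta$ |
| $y_{i,z}\to x_{i+1,z}$, for $i<Q$ | $\Delta$ |
| $y_{Q,z}\to u$ | $2\Delta$ |
| first arc of a wire through $p_{i,\sigma}$ | $\omega-\kappa_{2i}+\Delta$ |
| $p_{i,\sigma}\to q_{i,\sigma}$, if present | $\kappa_{2i}-\Delta$ |

All these values lie in $[0,\omega]$.

Consider paths with bit $\sigma$. The paths $R_\sigma$ and $T_\sigma$, and the wires of $E_\sigma$, have latency zero. This proves the claim for passes. A turn uses exactly one arc outside $R_\sigma\cup T_\sigma$. According to its type, this arc is $x_{i,\sigma}\to g_{i-1}$, $f_i\to y_{i,z}$ or $p_{i,\sigma}\to q_{i,\sigma}$. In each case its latency is the price minus $\Delta$.

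Now consider paths with bit $z$. The one arc of a turn outside $R_z\cup T_z$ has latency zero. Let $L_i$ be the total latency of the two pieces in $(*_i)$. We claim that $L_i=\kappa_{2i-1}-\Delta$ for $i\le Q$; this holds for $i=1$. Given the claim for $i$, a turn of type 1 at stage $i$ has latency $L_i$, as required. A turn of type 2 or 3 has latency
$$L_i+\Delta+(\kappa_{2i-1}-\Delta)=\kappa_{2i}-\Delta.$$
For $i<Q$, it follows that
$$L_{i+1}=(\kappa_{2i}-\Delta)+(\kappa_{2i}-\Delta)+\Delta=\kappa_{2i+1}-\Delta.$$
For $i=Q$, the last summand is $2\Delta$, so $R_z$ and $T_z$ have total latency $\omega$. Each wire of $E_z$ runs through some $p_{i,\sigma}$ and also has latency $\omega$. The new arcs of a pass therefore total $(1+n(P))\omega$. ∎

### B. Proof of Lemma 2

We use induction on $b$. For $b=0$, add arcs $s\to u$ and $v\to t$. Keep the single designated arc of each switch, regard it as new, and give all new arcs latency zero. There are no turns, and the claims are immediate.

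*1) Construction.* Let $b\ge1$, and add two nodes $u',v'$. For each bit $c$, do the following.

- For each switch $x$, add a node $x^c$ and an arc $x\to x^c$. Move to $x^c$ the tails of the designated arcs whose words begin with $c$. Then $x^c$ is a switch for words of length $b-1$.
- Add a node $v^c$ and an arc $v\to v^c$.
- Attach a register for $b-1$ bits to the switches $x^c$, with inner terminals $u,v^c$. Call its outer terminals $s^c,t^c$.
- Add arcs $u'\to s^c$ and $t^c\to v'$.

Let $Z_c$ consist of the nodes $x^c$, the node $v^c$, and the new nodes of that smaller register. The arcs entering $Z_c$ from outside are exactly
$$F_c=\{x\to x^c: x\text{ a switch}\}\cup\{v\to v^c,\ u'\to s^c\}.$$
Since $|F_0|+|F_1|\le Q$, we can attach a lock with inner terminals $u',v'$ and controlled sets $F_0,F_1$. Its outer terminals are those of the register. The claims about size and about arcs leaving the host follow from this recursion.

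*2) Classification of paths.* By Lemma 1, an $s$–$t$ path is a turn of the lock, or a pass $(c,P')$ of the lock. In the second case $P'$ avoids $F_{\bar c}$, and hence avoids $Z_{\bar c}$. It therefore consists of $u'\to s^c$, an $s^c$–$t^c$ path, and $t^c\to v'$.

Apply the induction hypothesis to register $c$ in the graph with $Z_{\bar c}$ deleted. There are two possibilities for the $s^c$–$t^c$ path.

- It is a turn of register $c$. Then the whole path uses no node of $H$, and it is a turn.
- It is a pass of register $c$ with some word $a'$. Then it corresponds to a $u$–$v$ path $P$ of $H_{ca'}$, followed by $v\to v^c$. The whole path is the pass $(ca',P)$.

Conversely, every pair $(a,P)$ arises in this way. The decomposition is computable in polynomial time.

*3) Latencies.* Give the lock the scale $D$, the secret $\sigma_1$ and the refund $\Delta$. Put $\theta_c=4^QD\,\mathbf 1\{c\ne\sigma_1\}$. Give register $c$ the scale $D'=16^QD$, the secret $\sigma'=(\sigma_2,\dots,\sigma_b)$ and the refund $\Delta+2\theta_c\le D'$. The arcs $t^c\to v'$ have latency zero. All latencies are at most $16^{Qb}D$.

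A turn of the lock keeps its price from Lemma 1. A turn arising from register $c$ inherits its price $\pi$ from that register. It uses one controlled arc of the lock, namely $u'\to s^c$, so its latency is
$$2\theta_c+\pi-(\Delta+2\theta_c)=\pi-\Delta.$$
The pass $(ca',P)$ uses $2+n(P)$ controlled arcs of the lock. Its new arcs therefore total
$$(3+n(P))\,\theta_c+(3+n(P))\,\rho^{\sigma'}_{D'}(a')=(3+n(P))\,\rho^\sigma_D(ca').\qquad∎$$

### C. Proof of Lemma 3

We use induction from the leaves upward. Let $h=\alpha(\tau^-)$.

*1) Only one register can be entered.* The root has only one register, so suppose that $\tau$ is not the root, and let $h'\ne h$. By Lemma 2 and (S3), every arc entering the register $(\tau,h')$ leaves one of the following nodes:

- output $h'$ of the entry reader;
- output $h'$ of the exit reader;
- the tail of an arc that was labelled $(\tau,h',\cdot)$.

None of these is the source, and all arcs entering them carry labels $(\tau^-,\cdot,h')$. Those arcs are absent from $\mathcal M(\tau)[\alpha]$. Hence $W$ avoids the register $(\tau,h')$, and we may delete it.

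The path $W$ must cross the entry reader along its only surviving path, which ends at output $h$ and has latency $\sum_{i<n}\rho_i$. It then follows an $s$–$t$ path for the register $(\tau,h)$ and ends at the sink. Lemma 2 applies, with the remaining parts of the body and the exit reader, together with $u$, as the host.

*2) Turns.* If this $s$–$t$ path is a turn, then $W$ uses no marked arc. Let $\pi(W)$ be the price of the turn. Its refund is $\mu_\tau\rho_{n-1}$, which gives (3).

*3) Passes.* Otherwise the path is a pass with some word $a$. Extend $\alpha$ to $\alpha'$ by setting $\alpha'(\tau)=a$, and put $\rho_n=\rho_\tau(a)$. The corresponding host path starts at $u$, crosses the body restricted by $\alpha'$, and then crosses the exit reader. By Lemma 2, the latency of the pass is $3\rho_n$ plus the latency of this host path, with provisional latencies on its labelled arcs.

Suppose that $\tau$ is a leaf. Then $W$ uses the marked arc leaving $u$. Under $\alpha'$, a reader of a vertex $\zeta$ leads only to output $\alpha'(\zeta)$. So a clause piece can be crossed exactly when the words of $\alpha'$ satisfy that clause. These $k$ words therefore form a satisfying assignment.

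Suppose that $\tau$ is not a leaf. The host path contains a source-sink path $W_j$ of $\mathcal M(\zeta_j)[\alpha']$ for each $j=1,\dots,n$. If $W$ uses a marked arc, then so does some $W_j$, and the induction hypothesis gives a satisfying assignment. Otherwise define $\pi(W)=\sum_j\pi(W_j)\ge1$. Counting both readers, the register and the children, the induction hypothesis gives
$$\ell^\sigma(W)=2\sum_{i<n}\rho_i+3\rho_n+\sum_{j=1}^n\Big(\pi(W_j)+\sum_{i\le j}\rho_i-\mu_{\zeta_j}\rho_j\Big).$$
By (2), the coefficient of $\rho_n$ is $3+1-\mu_{\zeta_n}=0$. For $i<n$, the coefficient of $\rho_i$ is
$$2+(n-i+1)-\mu_{\zeta_i}=1-\mu_\tau\mathbf 1\{i=n-1\}.$$
This is (3). The decomposition of $W$, and the prices of its turns, are computable in polynomial time and do not depend on $\sigma$.

*4) A path of latency zero.* Let $\sigma$ satisfy $\Phi$, and let $\alpha$ agree with $\sigma$. In $\mathcal M(\tau)$ and in every module below it, take a pass whose word is the block of $\sigma$ for that level. Every clause piece can then be crossed, so this defines a source-sink path. It contains no turn, and all its penalties vanish. Its latency is therefore zero. ∎
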